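# Symmetries that force feedback in stable analytic adapting systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many sensory systems adapt: they react to a change in their environment and then return to a fixed baseline. Some also have symmetries, meaning that the whole time course of the response is unchanged when the stimulus and its background are transformed together. The best known case is invariance to scaling, or *fold-change detection* (FCD) [1, 2]. Shoval, Alon and Sontag [3] developed the theory for general sets of input transformations. They showed that both incoherent feedforward loops and integral feedback can produce scale invariance, and they asked what distinguishes the two architectures.

We ask here whether a symmetry can itself distinguish them. *Is there a group of input transformations to which an adapting system can be invariant only if it contains a feedback loop?*

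Earlier results go in the opposite direction. The internal model principle rewrites feedforward circuits in feedback form [3, 4], and Lang [5] gave an integral feedback normal form for invariance under one-parameter groups. The known signatures of feedback, such as nonreal eigenvalues [3] and period skipping [6], concern the shape of particular responses; see [7] for a recent survey. Cascades have also been studied through the algebraic structure of their state transitions, both in control theory [8] and for recurrent neural networks [9, 10]. There the behavior to be realized is given. In our question only its symmetry is given.

We work with exact invariance, and with analytic systems that have a globally asymptotically stable steady state for each constant input. In this class the answer is yes. Consider a connected Lie group that acts transitively on the input values, with compact stabilizers. We show that there is always an invariant adapting system that detects every step. *It can be chosen feedforward if and only if every nontrivial symmetry of finite order acts nontrivially in some finite-dimensional representation of the group.* This condition fails for a familiar group: the shifts in position, frequency and phase of a Gabor patch.

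The obstruction is quantitative. For the group generated by one position shift and one frequency shift, five variables with one loop always suffice. The number needed without feedback is unbounded as the shifts vary, and we determine it up to an additive constant. We also find groups that require arbitrarily large feedback modules, and we compute the least module size for them exactly.

The tools are classical: the orbit theorem, holonomy reduction, Smith's fixed point theorem, and the structure theory of Lie groups. The main new step is to extract a linear representation of the symmetry group from the wiring of a circuit. We do this without assuming that the circuit is irreducible, so the group need not act on its states.

Section 2 gives the definitions and states four theorems. Section 3 applies the first two to examples and proves the third. Section 4 proves the obstruction, and Section 5 constructs the circuits for the converse. Section 6 treats large feedback modules. Section 7 compares the obstruction with other tests for feedback.

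## 2 Setting, definitions, and statement of main results

We consider systems

$$\dot z=F(z,u),\qquad y=h(z). \tag{1}$$

States lie in an open set $\mathbb X\subseteq\mathbb R^n$, and input values lie in an analytic manifold $\mathbb U$. The output may be a vector. We write $\psi(t,\xi,u)$ for the output at time $t$ from the initial state $\xi$ under the input $u$.

We call (1) a *stable system* if:

- $F$ and $h$ are real-analytic;
- solutions exist for all $t\ge0$, for all piecewise continuous inputs;
- each constant input $\bar u$ has a globally asymptotically stable (GAS) steady state $\sigma(\bar u)$.

The map $\sigma$ is then continuous. Indeed, an asymptotically stable steady state has nonzero index [11], so it persists under small changes of $\bar u$, and it is unique.

### 2.1 Sensors and invariance

A system with constant output has every symmetry, so some form of signal detection must be required.

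**Definition 2.1** A *sensor* is a stable system that adapts and detects steps. That is, $h(\sigma(\bar u))$ is independent of $\bar u$, and $\psi(\cdot,\sigma(\bar u),\bar v)$ is nonconstant whenever $\bar u\ne\bar v$. □

Throughout, $G$ is a Lie group, possibly disconnected or discrete. It acts analytically on $\mathbb U$, and only its identity element acts trivially.

**Definition 2.2** ([3]) A stable system is *$G$-invariant* if

$$\psi(t,\sigma(g\bar u),gu)=\psi(t,\sigma(\bar u),u)$$

for all $g\in G$, all $\bar u\in\mathbb U$, all inputs $u$, and all $t\geq0$. □

To verify invariance it suffices to find an *equivariance* for each $g$ [3]. This is a map of the state space that preserves $h$ and carries solutions with input $u$ to solutions with input $gu$.

An invariant system usually does react when a symmetry is switched on suddenly. An FCD circuit, for example, reacts when its input doubles. We give a name to the symmetries for which this never happens.

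**Definition 2.3** An element $g\in G$ is *invisible* if $\psi(t,\xi,gu)=\psi(t,\xi,u)$ for all $t$, all inputs $u$, and all states $\xi$ reachable from a steady state. □

The invisible elements form a closed subgroup. For a sensor this subgroup is trivial, as one sees by taking $\xi=\sigma(\bar u)$ and $u\equiv\bar u$.

### 2.2 Feedforward and feedback architectures

The *interaction graph* of (1) has an edge $j\to i$, for $j\neq i$, when $\partial F_i/\partial z_j$ is not identically zero.

**Definition 2.4** The *width* of (1) is the largest number of variables in a strongly connected component of its interaction graph. The system is *feedforward* if its width is 1. □

For a system of width $w$, the variables can be ordered so that $\partial F/\partial z$ is block triangular, with diagonal blocks of size at most $w$. In a feedforward system, each variable may regulate itself and all later variables through arbitrary analytic kinetics. The input may act on every variable, and the read-out is unrestricted.

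### 2.3 A special case: position, frequency and phase

A Gabor patch, or tone pip, is a stimulus of the form

$$s\mapsto e^{-(s-q)^2}e^{i(\omega(s-q)+\theta)} .$$

We take its position, frequency and phase as the input:

$$u=(q,\omega,\theta)\in\mathbb U=\mathbb R^2\times\mathbb R/2\pi\mathbb Z .$$

Multiplying the stimulus by $e^{i(bs+c)}$ and then translating it by $a$ gives the transformation

$$\pi_{a,b,c}(q,\omega,\theta)=(q+a,\ \omega+b,\ \theta+bq+c). \tag{2}$$

These transformations form the *reduced Heisenberg group* $\mathcal H$.

Consider the following circuit. Here $\zeta$ is complex, and $\eta$ abbreviates $e^{i(\theta+\omega(x_1-q))}$.

$$\begin{aligned}
\dot x_1&=q-x_1,\qquad \dot x_2=\omega-x_2,\\
\dot\zeta&=i\omega(q-x_1)\zeta+\eta-\zeta,\\
\dot y&=(q-x_1)^2+(\omega-x_2)^2+|\eta-\zeta|^2-y .
\end{aligned} \tag{3}$$

For a constant input, solving the equations in order shows that $(q,\omega,e^{i\theta},0)$ is GAS. After any step, $\dot y(0)>0$. The state transformation

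$$(x_1,x_2,\zeta,y)\mapsto(x_1+a,\ x_2+b,\ e^{i(bx_1+c)}\zeta,\ y),$$

applied together with (2), multiplies $\eta$ by $e^{i(bx_1+c)}$. Direct differentiation then shows that it is an equivariance.

Thus (3) is an $\mathcal H$-invariant sensor with five real variables. It has a single loop, a negative feedback between the real and imaginary parts of $\zeta$. We will see that no $\mathcal H$-invariant sensor, of any size, can do without a loop.

### 2.4 Statement of main results

Representations are always finite-dimensional and continuous. The first theorem needs no transitivity, connectedness or irreducibility.

**Theorem 1** *Suppose that a stable feedforward system with $n$ variables is $G$-invariant. Then $G$ has a real representation $R$ of dimension at most $n$ such that every element of finite order in $\ker R$ is invisible.*

The *representation kernel* $\Lambda(G)$ is the intersection of the kernels of all representations of $G$. If $G$ is connected, the adjoint representation shows that $\Lambda(G)$ is central.

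**Theorem 2** *Let $G$ be connected and act transitively on $\mathbb U$, with compact stabilizers. Then a $G$-invariant sensor exists. A feedforward one exists if and only if $\Lambda(G)$ is torsion-free. In that case it can be chosen of the form*

$$\dot z_i=a_i(z_1,\dots,z_{i-1},u)-z_i,\qquad y=z_n. \tag{4}$$

For nonzero $a$ and $b$, let $G_{a,b}\subset\mathcal H$ be generated by the position shift $\pi_{a,0,0}$ and the frequency shift $\pi_{0,b,0}$. If $N$ has the prime factorization $p_1^{e_1}\cdots p_k^{e_k}$, put $\mathrm{pp}(N)=p_1^{e_1}+\dots+p_k^{e_k}$.

**Theorem 3** *(a) If $ab/2\pi$ is irrational, the response of every stable feedforward $G_{a,b}$-invariant system, started at a steady state, is independent of the phase.*

*(b) If $ab/2\pi$ has denominator $N\geq2$ in lowest terms, the least number $n$ of variables in a feedforward $G_{a,b}$-invariant sensor satisfies*

$$2\,\mathrm{pp}(N)-2\ \le\ n\ \le\ 2\,\mathrm{pp}(N)+3 .$$

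In contrast, the single circuit (3) works for all $a$ and $b$.

**Theorem 4** *For $d\geq3$, let the simply connected double cover of $SL_d(\mathbb R)$ act on itself by left multiplication. The least width of an invariant sensor is exactly*

$$m_d=2^{\#\{\,j\ :\ 1\le j\le d-1,\ \ j\equiv0,1,2,4\ (\mathrm{mod}\ 8)\,\}} .$$

The sequence $m_3,m_4,\dots$ is $4,4,8,8,8,8,16,32,\dots$.

## 3 Examples of symmetries that do and do not force feedback

If $G$ is a group of matrices, then $\Lambda(G)$ is trivial. By Theorem 2, feedforward sensors exist for scalings, translations, rotations of a sphere, and rigid motions. The usual sensory symmetries therefore cannot reveal the obstruction.

For $\mathcal H$, the representation kernel is the circle of phase rotations $\pi_{0,0,c}$. This is Birkhoff's example of a Lie group with no faithful representation ([12]; see also [13, Example 4.1]). So $\mathcal H$ forces feedback.

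Next, let a connected cover of $SL_2(\mathbb R)$ act on itself. The representation kernel is $\mathbb Z/k$ for the $k$-fold cover and $\mathbb Z$ for the universal cover [13, Example 4.2]. Hence every finite cover with $k\ge2$ forces feedback, while $SL_2(\mathbb R)$ and its universal cover do not. All these groups have the same Lie algebra, so no test on infinitesimal symmetries can decide the question.

*Proof of Theorem 3.* Put $T=\pi_{a,0,0}$ and $M=\pi_{0,b,0}$. By (2),

$$C:=MTM^{-1}T^{-1}=\pi_{0,0,ab},$$

and all phase rotations are central. We use the standard observation that $C$, being a commutator, has determinant 1 on every subrepresentation.

(a) By continuity, the system is invariant under the closure of $G_{a,b}$. This closure contains all phase rotations. Apply Theorem 1 to it, and complexify $R$. Let $V_k$ be the subspace on which each $\pi_{0,0,c}$ acts as $e^{ikc}$. It is a subrepresentation, so $e^{ikab\dim V_k}=1$. Hence $V_k=0$ for $k\ne0$.

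Thus all phase rotations lie in $\ker R$. Those of finite order are invisible, and by closedness all of them are invisible. Given a piecewise constant input, we may therefore rotate the phase from any switching time onward, including $t=0$, without changing the output. By invariance we may also rotate the initial phase. General inputs follow by approximation.

(b) *Lower bound.* The element $C$ has order $N$. A sensor has no nontrivial invisible elements, so $R(C)$ also has order $N$. Let $D$ be the set of orders of the eigenvalues of $R(C)$ other than 1. Its least common multiple is $N$, so

$$\sum_{k\in D}k\ \geq\ \sum_{k\in D}\mathrm{pp}(k)\ \geq\ \mathrm{pp}(N).$$

By the determinant condition, an eigenvalue of order $k$ has multiplicity divisible by $k$. If $k>2$, its complex conjugate is a second eigenvalue of that order. Hence $n\geq2\sum_{k\in D}k-2\geq 2\,\mathrm{pp}(N)-2$.

*Upper bound.* We use a Zak transform [14], which samples a patch on a grid and pools the samples periodically. For each factor $Q=p_i^{e_i}$ of $N$ and each $j\in\mathbb Z/Q$, define the analytic function

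$$\iota_{Q,j}(u)=\sum_{l\equiv j\ (\mathrm{mod}\ Q)}\exp\Big(-(la-q)^2+i\,\frac NQ\big(\omega(la-q)+\theta\big)\Big).$$

The transformation $T$ permutes these functions. The transformation $M$ multiplies $\iota_{Q,j}$ by $e^{ijabN/Q}$. So $\iota:\mathbb U\to\mathbb C^{\mathrm{pp}(N)}$ is equivariant for a unitary action. The system

$$\dot x_1=q-x_1,\qquad \dot x_2=\omega-x_2,\qquad \dot\zeta=\iota(u)-\zeta,$$

$$\dot y=(q-x_1)^2+(\omega-x_2)^2+|\iota(u)-\zeta|^2-y$$

is therefore invariant. It is also stable, adapting and feedforward, and it has $2\,\mathrm{pp}(N)+3$ real variables.

It remains to check that it detects steps. Setting $l=j+Qk$ writes $\iota_{Q,j}(u)$ as a nonzero multiple of $\sum_k\kappa^{k^2}v^k$, where $\kappa=e^{-Q^2a^2}$ and $|v|=e^{2Qa(q-ja)}$. By Jacobi's triple product, this sum vanishes only if $-v$ is an odd power of $\kappa$. That requires $q/a-j\in Q(\mathbb Z+\tfrac12)$, which holds for at most one residue $j$. Hence, for every $Q$, some $\iota_{Q,j}(u)$ is nonzero.

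If $\dot y(0)=0$ after a step, then $q$ and $\omega$ have not changed, and the change $\delta$ in phase satisfies $e^{i\delta N/Q}=1$ for every $Q$. The integers $N/Q$ have no common factor, so $\delta\in2\pi\mathbb Z$. ∎

## 4 Details and proof of the obstruction

The main theorem of [3] produces equivariances for irreducible systems. We cannot reduce to that case, because passing to an irreducible realization need not preserve the interaction graph. Instead we run several copies of the system in parallel. This preserves both stability and width, and the group acts by relabeling the copies.

Throughout this section, (1) is a stable $G$-invariant system with $n$ variables and width $w$.

### 4.1 The core of a stable system

Write $X_u=F(\cdot,u)$. Let $\mathcal G$ be the set of compositions of the local flows $e^{tX_u}$, with times of either sign, each on its natural domain. The *orbit* of $z$ consists of the points $\gamma(z)$ with $\gamma\in\mathcal G$.

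By the orbit theorem [15, 16], every orbit is a connected immersed analytic submanifold. Its tangent space at $z$ is spanned by the vectors $(\gamma_*X_u)(z)$. It is also spanned by the values at $z$ of the $X_u$ and their iterated Lie brackets. The dimension $d(z)$ of the orbit is thus lower semicontinuous.

Choose fields $Y_1,\dots,Y_d$ of the form $\gamma_*X_u$ that give a basis of the tangent space at $z$. For small $t\in\mathbb R^d$, the maps

$$\gamma_t=e^{t_1Y_1}\circ\dots\circ e^{t_dY_d} \tag{5}$$

belong to $\mathcal G$, and $t\mapsto\gamma_t(z)$ parametrizes the orbit near $z$.

**Lemma 4.1** All steady states of a stable system lie on one orbit $O$, which is a closed, embedded, contractible submanifold.

We call $O$ the *core*.

*Proof.* Every trajectory of $X_u$ tends to $\sigma(u)$, so $d(z)\geq d(\sigma(u))$ for all $z$ and $u$. Let $O$ be the set on which $d(\cdot)$ takes its minimum value $d$. It is a closed union of orbits and contains every steady state.

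Fix $z_0=\sigma(u)$, and take a small disc $D$ of dimension $n-d$ transverse to the orbit at $z_0$. By (5), the map $(t,p)\mapsto\gamma_t(p)$, with $p\in D$, is a chart around $z_0$. A slice $p=\text{const}$ that meets $O$ is an open piece of a $d$-dimensional orbit, so $X_u$ is tangent to it.

By asymptotic stability, a trajectory of $X_u$ starting in $O$ near $z_0$ stays in the chart and converges to $z_0$. It also stays in one slice, which must therefore be the slice through $z_0$. So $O$ coincides with that slice near $z_0$.

The flow of $X_u$ carries every point of $O$ into this neighborhood. Hence $O$ is a single embedded orbit. The flow also carries each compact subset of $O$ into a ball in that slice. All homotopy groups of $O$ therefore vanish, and $O$ is contractible. ∎

### 4.2 Parallel copies and observables

For a finite nonempty set $S\subset G$, consider the system

$$\dot z_s=F(z_s,s^{-1}u),\qquad s\in S. \tag{6}$$

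It is stable and has width $w$. Write $\sigma_S(u)$ for its steady states and $O_S$ for its core. We keep the notation $X_u$ and $\mathcal G$ for this system. Two kinds of maps relate the cores.

- If $S\subseteq T$, forgetting the extra copies commutes with the flows and preserves steady states. It therefore maps $O_T$ into $O_S$. This map is a submersion, because it takes brackets to the corresponding brackets.
- For $g\in G$, the relabeling $(\rho_gz)_{gs}=z_s$ takes $X_u$ to $X_{gu}$. It is a diffeomorphism $\rho_g:O_S\to O_{gS}$, and $\rho_{gg'}=\rho_g\rho_{g'}$.

For a word $\alpha=(u_1,\dots,u_k;j)$ with $k\geq0$, define the *observable*

$$f_\alpha=X_{u_1}\cdots X_{u_k}\big[h_j(z_s)\big]\quad\text{on }O_S .$$

Here the vector fields act by Lie differentiation. Up to factorials, these functions are the Taylor coefficients, in the durations, of the responses to piecewise constant inputs. By analyticity they determine those responses.

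The function $f_\alpha$ does not depend on the choice of $s\in S$. Indeed, by invariance, $h_j(z_s)-h_j(z_{s'})$ vanishes along every forward trajectory from $\sigma_S(u)$. So all its iterated Lie derivatives vanish at $\sigma_S(u)$. By analyticity their common zero set is invariant under $\mathcal G$, and hence contains $O_S$.

It follows that the observables are compatible with forgetting copies, and that

$$f_{g\alpha}\circ\rho_g=f_\alpha,\qquad\text{where } g\alpha=(gu_1,\dots,gu_k;j). \tag{7}$$

Let $E_z\subseteq T_z^*O_S$ be the span of the covectors $df_\alpha(z)$. The curve $t\mapsto d(f_\alpha\circ e^{tX_u})(z)$ is analytic, and its Taylor coefficients at $0$ lie in $E_z$. So the whole curve lies in $E_z$. Applying this in both time directions shows that every $\gamma\in\mathcal G$ carries $E_z$ isomorphically onto $E_{\gamma(z)}$.

Thus $E$ is a vector bundle over $O_S$, of some rank $r$. The submersions $O_T\to O_S$ identify the corresponding fibers of $E$. Hence $r$ does not depend on $S$, and taking $S=\{1\}$ gives $r\le n$.

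### 4.3 Holonomy

The next construction adapts the holonomy reduction of a connection [17, Ch. II].

A *frame* at $z$ is an ordered basis $e$ of $E_z$. The group $GL_r(\mathbb R)$ acts on frames on the right. Each $\gamma\in\mathcal G$ defined at $z$ sends $e$ to a frame $\gamma e$, and the two operations commute.

The matrices $A$ such that $\gamma e=eA$ for some $\gamma$ fixing $z$ form a group. Let $\Gamma_S(e)$ be its closure in $GL_r(\mathbb R)$. Then

$$\Gamma_S(\gamma e)=\Gamma_S(e),\qquad \Gamma_S(eA)=A^{-1}\Gamma_S(e)A. \tag{8}$$

Write $e\sim_Se'$ if $e'=(\gamma e)A$ for some $\gamma\in\mathcal G$ and $A\in\Gamma_S(e)$. By (8), this is an equivalence relation, and right multiplication preserves it.

**Lemma 4.2** The class of $e$ is a principal bundle over $O_S$ with group $\Gamma=\Gamma_S(e)$. The group $\Gamma$ is connected, and its composition factors on $\mathbb R^r$ have dimension at most $w$.

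*Proof.* The class has frames over every point, because $O_S$ is an orbit. If $\gamma e$ and $\gamma'e$ lie over the same point, then $\gamma^{-1}\gamma'$ fixes $z$. So the frames of the class over any one point form a single $\Gamma$-orbit. The maps (5) give continuous local sections. This proves the first statement.

The frames $\gamma e$ form a path-connected dense subset of the class, so the class is connected. Its quotient by the identity component of $\Gamma$ is therefore a connected covering of $O_S$. Since $O_S$ is simply connected, this covering has one sheet. Hence $\Gamma$ is connected.

By the variational equation, the derivatives of all $\gamma\in\mathcal G$ are block triangular, for one fixed decomposition into blocks of size at most $w$. The action on $E_z$ of those $\gamma$ that fix $z$ is a subquotient of the dual of this action. It therefore preserves a chain of subspaces whose successive quotients have dimension at most $w$. So does its closure. ∎

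### 4.4 The action of the symmetry group

**Proposition 4.3** There are an integer $r\le n$, a closed connected subgroup $\Gamma\subseteq GL_r(\mathbb R)$ with normalizer $\mathcal N$, and a continuous homomorphism $\Theta:G\to\mathcal N/\Gamma$, such that:

(i) the composition factors of $\Gamma$ on $\mathbb R^r$ have dimension at most $w$;

(ii) on every finite subgroup $P\subseteq G$ of prime power order, $\Theta$ lifts to a homomorphism $\tau:P\to\mathcal N$ whose kernel consists of invisible elements.

*Proof. Removing the dependence on $S$.* A *resting frame* is an input value $u$ together with a frame at $\sigma_S(u)$. By Section 4.2, the set of resting frames is the same for all $S$. The maps $\rho_g$ define an action of $G$ on this set. By (7), $g$ sends $df_\alpha$ at the steady state for $u$ to $df_{g\alpha}$ at the steady state for $gu$.

If $S\subseteq T$, then $\Gamma_T(e)\subseteq\Gamma_S(e)$, and $\sim_T$ implies $\sim_S$. Call $S$ *large* if $\dim\Gamma_S$ is as small as possible. Suppose that $S$ is large and $S\subseteq T$. Then $\Gamma_T(e)=\Gamma_S(e)$, because both groups are connected. Both relations have classes that meet each fiber in one orbit of this group, so the relations agree on resting frames.

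Any two large sets are contained in their union. Hence all large sets define the same groups $\Gamma(e)$ and the same relation $\sim$ on resting frames. Now $\rho_g$ carries $\sim_S$ to $\sim_{gS}$, and $gS$ is large when $S$ is. Therefore $G$ preserves $\sim$, and $\Gamma(ge)=\Gamma(e)$.

*The homomorphism.* Fix $u_0$ and a resting frame $e_0=(df_{\alpha_1},\dots,df_{\alpha_r})$ for $u_0$. Put $\Gamma=\Gamma(e_0)$. Lemma 4.2 gives (i). For each $g$ there is a matrix $A$ with

$$ge_0\sim e_0A .$$

By (8), $A$ normalizes $\Gamma$, and it is unique modulo $\Gamma$. Define $\Theta(g)=A\Gamma$. If also $g'e_0\sim e_0A'$, then $gg'e_0\sim(ge_0)A'\sim e_0AA'$. So $\Theta$ is a homomorphism.

For continuity, fix a large $S$. The frame $ge_0$ consists of the covectors $df_{g\alpha_i}$ at $\sigma_S(gu_0)$, so it depends continuously on $g$. Express it in a continuous local section of the class of $e_0$. This gives a locally continuous choice of $A$.

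*The lift.* Enlarge $S$ so that $1\in S$ and $PS=S$. Then $P$ acts on $O_S$ by the maps $\rho_g$, and it preserves $\sim_S$. Smith's theorem says that a finite group of prime power order acting on a contractible manifold has a fixed point [18, Ch. III]. Let $z\in O_S$ be such a point, and choose a frame $e\sim_Se_0$ at $z$.

The formula $\rho_ge=e\,\tau(g)$ defines a representation $\tau$ of $P$. Moreover,

$$e_0\tau(g)\sim_Se\,\tau(g)=\rho_ge\sim_Sge_0 .$$

So $\tau$ takes values in $\mathcal N$ and lifts $\Theta$.

*The kernel.* Suppose that $\tau(g)=I$. Choose $r$ observables whose differentials are a basis of $E_z$, and average each over the powers of $\rho_g$. By (7), the averages $\bar f_1,\dots,\bar f_r$ are linear combinations of observables. They are invariant under $\rho_g$. Their differentials at $z$ are unchanged, because $\rho_g$ acts trivially on $E_z$.

Since $E$ has constant rank, the $d\bar f_i$ span $E$ near $z$. So every observable is a function of $\bar f_1,\dots,\bar f_r$ near $z$, and is thus $\rho_g$-invariant there. By analytic continuation, it is invariant on all of $O_S$.

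Equation (7) now gives $f_{g\alpha}=f_\alpha$ for all $\alpha$. Hence $u$ and $gu$ produce the same response from every point of $O_S$. This holds first for piecewise constant inputs, and then for all inputs by approximation. Finally, every state of (1) reachable from a steady state is the component $z_1$ of a point of $O_S$: apply the same input to (6). So $g$ is invisible. ∎

### 4.5 Proof of Theorem 1

We first pass to a semisimple module, for any width $w$. Set $V_0=0$, and let $V_{j+1}/V_j$ be the sum of all simple $\Gamma$-submodules of $\mathbb R^r/V_j$. The normalizer $\mathcal N$ preserves this filtration. It therefore acts on

$$V=\bigoplus_jV_{j+1}/V_j, \tag{9}$$

with the same eigenvalues as on $\mathbb R^r$. As a $\Gamma$-module, $V$ is a direct sum of simple modules of dimension at most $w$.

Now let $w=1$. Then $V=\bigoplus_\chi W_\chi$, where $\Gamma$ acts on $W_\chi$ by a real character $\chi$. These characters are positive, because $\Gamma$ is connected. The group $\mathcal N$ permutes the spaces $W_\chi$.

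Fix a Lebesgue measure on each $W_\chi$. For $A\in\mathcal N$, multiply the restriction of $A$ to each $W_\chi$ by the unique positive number that makes it measure-preserving. Call the resulting map $R_0(A)$. Then $R_0$ is a continuous representation of $\mathcal N$ that is trivial on $\Gamma$. Moreover, $R_0(A)=I$ only if all eigenvalues of $A$ are positive.

Put $R=R_0\circ\Theta$. Suppose that $g\in\ker R$ has prime power order, and apply Proposition 4.3(ii) to the group it generates. The matrix $\tau(g)$ has finite order and positive eigenvalues. So $\tau(g)=I$, and $g$ is invisible.

Any element of finite order is a product of powers of itself that have prime power order. This completes the proof. ∎

## 5 Construction of invariant sensors

In this section $G$ is connected, and $\mathbb U=G/H$ with $H$ compact. Write $\Lambda=\Lambda(G)$, and let $K$ be a maximal compact subgroup containing $H$.

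**Proposition 5.1** Let $W$ be an orthogonal representation of $K$, possibly zero. Suppose that $w_0\in W$ is fixed by $H$ and by no nontrivial element of $K\cap\Lambda$. Then there is a $G$-invariant sensor of width at most $\max(1,\dim W)$. If $W=0$, it has the form (4).

The construction generalizes (3). A first layer remembers everything about the input that linear representations can see, and a second layer remembers the rest. We use the following known facts about connected Lie groups.

**(A)** The group $G$ has a representation with kernel $\Lambda$ and closed image [19, 20, 21].

**(B)** Let $\bar K$ be a maximal compact subgroup of $\bar G$. There are $\mathrm{Ad}(\bar K)$-invariant subspaces $\mathfrak m_1,\dots,\mathfrak m_j$ of the Lie algebra such that $(v_1,\dots,v_j,k)\mapsto e^{v_1}\cdots e^{v_j}k$ is an analytic diffeomorphism from $\mathfrak m_1\times\dots\times\mathfrak m_j\times\bar K$ onto $\bar G$ [22, Ch. XV].

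**(C)** A manifold with a proper analytic action of $\bar G$ admits an analytic equivariant map to $\bar G/\bar K$. This is the analytic version of Abels' theorem ([23]; see also [24, §8]).

**(D)** A connected Lie group with a bi-invariant Riemannian metric is the product of a compact group and a vector group [25, §7].

We also use a standard device, as in [26]. *Every compact subgroup $B\subset GL_m(\mathbb R)$ is the stabilizer of a vector in some representation of $GL_m(\mathbb R)$.* Indeed, finitely many polynomials on matrices, invariant under right multiplication by $B$, separate the $B$-orbits. Take the dual of the space of all such invariant polynomials up to a sufficiently high degree. The required vector is evaluation at the identity.

*Proof of Proposition 5.1. The group.* Let $R:G\to GL_m(\mathbb R)$ be as in (A), with image $\bar G$. Choose a maximal compact subgroup $\bar K\supseteq R(K)$ of $\bar G$. After a change of basis, $\bar K$ consists of orthogonal matrices. Put $L=R^{-1}(\bar K)$.

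The adjoint representation of $G$ factors through $\bar G$, so $\mathrm{Ad}(L)$ is compact. We can therefore choose an $\mathrm{Ad}(L)$-equivariant projection $\mathrm{pr}:\mathfrak g\to\mathfrak l$ of Lie algebras. We can also lift the spaces in (B) to $\mathrm{Ad}(L)$-invariant subspaces of $\mathfrak g$. This gives a unique analytic factorization

$$g=e^{v_1}\cdots e^{v_j}\,\ell(g),\qquad \ell(g)\in L .$$

The first $j$ factors define an analytic section of $G\to G/L$. By uniqueness,

$$\ell(lgl')=l\,\ell(g)\,l'\qquad\text{for } l,l'\in L. \tag{10}$$

The group $L=\ell(G)$ is connected, and (D) applies to it. Its compact factor contains $K$, so by maximality $L=K\times\mathbb R^k$ for some $k$. Thus $L$ acts on $W\times\mathbb R^k$ by rigid motions: $K$ acts on the first factor, and $\mathbb R^k$ translates the second. The point $\xi_0=(w_0,0)$ is fixed by $H$ and by no nontrivial element of $\Lambda$.

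*The first layer.* Choose a representation $V'$ of $GL_m(\mathbb R)$ and a vector $v_0\in V'$ with stabilizer $R(H)$. Let $\Omega$ be the product of the cone of positive definite $m\times m$ matrices with $V'$. It is a convex open subset of a representation space of $G$, and the closed group $\bar G$ acts properly on it. The map

$$\iota:\mathbb U\to\Omega,\qquad \iota(gH)=\big(R(g)R(g)^{\mathsf T},\ R(g)v_0\big)$$

is analytic and equivariant. Also, $\iota(u)=\iota(v)$ only if $v\in\Lambda u$.

Compose a map $\Omega\to\bar G/\bar K=G/L$ from (C) with the section above. We obtain an analytic map $\beta:\Omega\to G$ such that

$$c(g,x):=\beta(gx)^{-1}g\,\beta(x)\in L .$$

*The circuit.* Define the analytic maps

$$\eta(x,gH)=\ell\big(\beta(x)^{-1}g\big)\,\xi_0,\qquad \nu(x,u)=\mathrm{pr}\big(\beta(x)^{-1}\,d\beta_x(\iota(u)-x)\big).$$

By (10), $\eta$ is well defined and satisfies $\eta(gx,gu)=c(g,x)\,\eta(x,u)$.

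Choose an $H$-invariant Euclidean norm on the vector space containing $\Omega$, and put $\|v\|_{gH}=\|g^{-1}v\|$. Our system, on $\Omega\times(W\times\mathbb R^k)\times\mathbb R$, is

$$\begin{aligned}
\dot x&=\iota(u)-x,\\
\dot\xi&=-\nu(x,u)\cdot\xi+\eta(x,u)-\xi,\\
\dot y&=\|\iota(u)-x\|_u^2+|\eta(x,u)-\xi|^2-y .
\end{aligned} \tag{11}$$

Here $\nu\cdot\xi$ denotes the infinitesimal action of $\mathfrak l$. It is a skew-symmetric linear map on $W$ and a translation on $\mathbb R^k$. So only the coordinates in $W$ can lie on a loop. This gives the bound on the width, and the form (4) when $W=0$.

*Invariance.* We claim that $(x,\xi,y)\mapsto(gx,\,c(g,x)\xi,\,y)$ is an equivariance. Along a solution, write $c=c(g,x(t))$, and use primes for the transformed quantities. We have $\nu=\mathrm{pr}(\beta^{-1}\dot\beta)$ and $\beta'=g\beta c^{-1}$. Hence

$$\nu'=\mathrm{Ad}(c)\nu-\dot cc^{-1}.$$

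Let $c_*$ be the linear part of the rigid motion $c$. Then

$$\dot\xi'+\nu'\cdot\xi'=c_*(\dot\xi+\nu\cdot\xi)=c_*(\eta-\xi)=\eta'-\xi' .$$

So the second equation is preserved. The first is preserved because $\iota$ is equivariant. The third is preserved because both squared norms are unchanged.

*Stability and adaptation.* By convexity, $x$ stays in a compact subset of $\Omega$ on bounded time intervals. The other equations are affine in their own variables, so solutions exist for all $t\geq0$.

For constant $u$, we have $x\to\iota(u)$ and $\nu\to0$. The homogeneous part of the $\xi$-equation contracts Euclidean distances at rate 1. Hence $\xi\to\eta(\iota(u),u)$, and then $y\to0$. The Jacobian at this steady state is block triangular with diagonal blocks $-I$. So the steady state is GAS, and its output is always $0$.

*Detection of steps.* Suppose that $\dot y(0)=0$ after a step from $u$ to $v$. Then $\iota(v)=\iota(u)=x$, so $v=\lambda u$ for some $\lambda\in\Lambda$. Also $\eta(x,\lambda u)=\eta(x,u)$. Since $\lambda$ is central, (10) gives $\lambda\xi_0=\xi_0$. Thus $\lambda=1$ and $v=u$. ∎

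*Proof of Theorem 2.* The compact group $K$ is a matrix group, so some representation of $K$ has a vector $w_0$ with stabilizer exactly $H$. Central elements of $H$ act trivially on $\mathbb U$, so $H\cap\Lambda$ is trivial. Proposition 5.1 therefore gives an invariant sensor.

If $\Lambda$ is torsion-free, then $K\cap\Lambda$ is a torsion-free compact Lie group, and hence trivial. We may then take $W=0$.

Conversely, suppose that a feedforward invariant sensor exists. An element of finite order in $\Lambda$ lies in the kernel of the representation of Theorem 1. It is therefore invisible, and so it is the identity. ∎

## 6 Symmetries that require large feedback modules

Let $G$ be the simply connected double cover of $SL_d(\mathbb R)$, with $d\geq3$. Let $c$ be the nontrivial element over the identity. Every representation of the Lie algebra integrates to the simply connected group $SL_d(\mathbb C)$, so $\Lambda(G)=\{1,c\}$.

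A maximal compact subgroup of $G$ is $K=\mathrm{Spin}(d)$. It lies in the even part of the Clifford algebra on anticommuting generators $\epsilon_1,\dots,\epsilon_d$ with $\epsilon_i^2=-1$, and there $c=-1$. The elements $J_i=\epsilon_i\epsilon_d$, for $i<d$, belong to $K$ and satisfy

$$J_i^2=c,\qquad J_iJ_j=c\,J_jJ_i\quad(i\ne j). \tag{12}$$

They generate a finite 2-group $P$.

A module over the even Clifford algebra is the same thing as a real vector space with $d-1$ anticommuting operators of square $-I$. By the Radon–Hurwitz theorem, the least dimension of a nonzero such space is $m_d$ [27, Ch. I].

*Proof of Theorem 4. Upper bound.* A module $W$ of dimension $m_d$ is a representation of $K$ on which $c$ acts as $-I$. Apply Proposition 5.1 with $H$ trivial and any $w_0\ne0$.

*Lower bound.* Take an invariant sensor of width $w$. Apply Proposition 4.3, and let $V$ be as in (9). The lift $\tau:P\to\mathcal N$ is injective, since a sensor has no nontrivial invisible elements. So $\tau(c)$ has the eigenvalue $-1$, on $\mathbb R^r$ and hence on $V$. From now on we regard $\tau$ as acting on $V$.

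The algebra $\mathcal B=\mathrm{End}_\Gamma(V)$ is semisimple, and $\mathcal N/\Gamma$ acts on it by conjugation. Through $\Theta$, the group $G$ acts continuously on $\mathcal B$ by automorphisms.

Every derivation of a semisimple real algebra is the commutator with a unique element of its derived Lie algebra. Differentiating the action thus gives a Lie algebra homomorphism $\mathfrak g\to[\mathcal B,\mathcal B]$. Since $G$ is simply connected, this integrates to a representation $B:G\to\mathcal B^\times$, and $g$ acts on $\mathcal B$ as conjugation by $B(g)$. Because $c\in\Lambda(G)$, we have $B(c)=I$.

For $g\in P$, the maps $\tau(g)$ and $B(g)$ induce the same automorphism of $\mathcal B$. Hence

$$\mu(g)=B(g)^{-1}\tau(g)$$

commutes with $\mathcal B$. In particular it commutes with every $B(g')$. So $\mu$ is a representation of $P$, and $\mu(c)=\tau(c)$.

Decompose $V$ into simple $\Gamma$-modules. The projections onto the summands lie in $\mathcal B$, so $\mu(P)$ preserves each summand. In at least one summand, $\mu(c)$ has a nonzero $(-1)$-eigenspace. This eigenspace has dimension at most $w$, and it is preserved by $\mu(P)$ because $c$ is central. By (12), it carries $d-1$ anticommuting operators of square $-I$. Hence $w\geq m_d$. ∎

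## 7 Comparison with other tests for feedback

**Remark 7.1** The usual signatures of feedback are absent from (3). At every steady state, the only eigenvalue of its Jacobian is $-1$. Under a periodic input, each equation is affine in its own variable and contracts at rate 1. So every solution converges to one with the period of the input, and there is no period skipping. Nevertheless, by Theorem 3(a), no stable feedforward system reproduces its behavior. □

**Remark 7.2** Uniqueness of the steady state cannot be dropped. In (3), add a pure integrator $\dot A=\omega(q-x_1)$ and substitute $\zeta=e^{iA}\tilde\zeta$. Then

$$\dot{\tilde\zeta}=e^{-iA}\eta-\tilde\zeta .$$

The new circuit has the same responses and an acyclic interaction graph. However, it has a continuum of steady states for each constant input, because $A$ keeps a permanent record of the past. In the proof of Theorem 1, this possibility is excluded by Lemma 4.1. □

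**Remark 7.3** The results concern exact invariance, and they give no bound on how well a feedforward circuit can approximate it over a limited range of inputs. Analyticity was used to propagate identities between observables over the whole core. We do not know whether Theorem 1 holds for systems that are only infinitely differentiable. □

## References

[1] L. Goentoro, O. Shoval, M. W. Kirschner, and U. Alon. The incoherent feedforward loop can provide fold-change detection in gene regulation. *Mol. Cell*, 36:894–899, 2009.

[2] O. Shoval, L. Goentoro, Y. Hart, A. Mayo, E. D. Sontag, and U. Alon. Fold-change detection and scalar symmetry of sensory input fields. *Proc. Natl. Acad. Sci. USA*, 107:15995–16000, 2010.

[3] O. Shoval, U. Alon, and E. D. Sontag. Symmetry invariance for adapting biological systems. *SIAM J. Appl. Dyn. Syst.*, 10:857–886, 2011. arXiv:1012.2782.

[4] E. D. Sontag. Adaptation and regulation with signal detection implies internal model. *Systems Control Lett.*, 50:119–126, 2003.

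[5] M. Lang. The mechanism of scale-invariance. arXiv:2103.00620.

[6] S. J. Rahi et al. Oscillatory stimuli differentiate adapting circuit topologies. *Nature Methods*, 14:1010–1016, 2017.

[7] E. D. Sontag. Dynamic response phenotypes and model discrimination in systems and synthetic biology. arXiv:2512.24945.

[8] A. J. Krener. A decomposition theory for differentiable systems. *SIAM J. Control Optim.*, 15:813–829, 1977.

[9] N. A. Knorozova and A. Ronca. On the expressivity of recurrent neural cascades. arXiv:2312.09048.

[10] Y. Sarrof, Y. Veitsman, and M. Hahn. The expressive capacity of state space models: a formal language perspective. arXiv:2405.17394.

[11] M. A. Krasnosel'skii and P. P. Zabreiko. *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[12] G. Birkhoff. Lie groups simply isomorphic with no linear group. *Bull. Amer. Math. Soc.*, 42:883–888, 1936.

[13] M. Stroppel. Kernels of linear representations of Lie groups, locally compact groups, and pro-Lie groups. arXiv:1012.0540.

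[14] J. Zak. Finite translations in solid-state physics. *Phys. Rev. Lett.*, 19:1385–1387, 1967.

[15] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan*, 18:398–404, 1966.

[16] H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.*, 180:171–188, 1973.

[17] S. Kobayashi and K. Nomizu. *Foundations of Differential Geometry*, Vol. I. Interscience, 1963.

[18] G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

[19] M. Goto. Faithful representations of Lie groups II. *Nagoya Math. J.*, 1:91–107, 1950.

[20] G. Hochschild. The universal representation kernel of a Lie group. *Proc. Amer. Math. Soc.*, 11:625–629, 1960.

[21] D. Ž. Djoković. A closure theorem for analytic subgroups of real Lie groups. *Canad. Math. Bull.*, 19:435–439, 1976.

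[22] G. Hochschild. *The Structure of Lie Groups*. Holden-Day, 1965.

[23] P. Heinzner, A. T. Huckleberry, and F. Kutzschebauch. A real analytic version of Abels' theorem and complexifications of proper Lie group actions. In *Complex Analysis and Geometry (Trento, 1993)*, pages 229–273. Dekker, 1996.

[24] P. Heinzner and G. W. Schwarz. Cartan decomposition of the moment map. *Math. Ann.*, 337:197–232, 2007.

[25] J. Milnor. Curvatures of left invariant metrics on Lie groups. *Adv. Math.*, 21:293–329, 1976.

[26] G. D. Mostow. Equivariant embeddings in Euclidean space. *Ann. of Math.*, 65:432–446, 1957.

[27] H. B. Lawson and M.-L. Michelsohn. *Spin Geometry*. Princeton University Press, 1989.
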